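# Tight VC Dimension Bounds for Higher-Order Read-k Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study higher-order neurons on $n$ inputs in which every variable occurs in at most $k$ monomials and has degree at most $d$. Schmitt bounded their VC dimension by $2kn\log(2edkn)$. For $k<(d+1)^n$ we prove the bound
$$\Big(\sqrt{kn\Lambda}+3\sqrt{k+1}\Big)^2,\qquad\text{where}\quad \Lambda=\log\frac{d}{(k+1)^{1/n}-1}\le\log\frac{dn}{\ln(k+1)},$$
and we give matching lower bounds. The VC dimension is $\Theta(k+kn\Lambda)$ for all $n\ge3$, all such $k$, and all $d$ up to any fixed power of $kn$. It is $(1+o(1))kn\Lambda$ whenever $\Lambda\to\infty$ and $d=(kn)^{o(1)}$. For fixed $d$ and $k\le 2^n$ it is $kn\log(n/\log(kn))+O(kn)$. The same results hold for the pseudo dimension, with or without a sigmoidal activation function.

## 1 Introduction

A higher-order neuron computes a weighted sum of monomials. Since exponentially many monomials are available, a learner has to choose a sparse structure along with the weights. The Vapnik-Chervonenkis (VC) dimension measures how many training examples these two choices cost together.

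Schmitt [10] expressed sparseness by two conditions: each of the $n$ variables occurs in at most $k$ monomials, and each exponent is at most $d$. His main theorem bounds the VC dimension of this class by $2kn\log(2edkn)$, and he proved the lower bounds $\Omega(n\log n)$ and $\Omega(k^{1/\log3}n)$. He later obtained polynomial upper bounds that do not depend on the degree [11], using the method of Karpinski and Macintyre [5]. He also proved the lower bound $kn+1$ for neurons with $k$ monomials of unrestricted degree [12]. Mixon and Peterson [8] bounded the VC dimension of sparse polynomials on the Boolean cube. For $n\ge4$, Csikós, Mustafa and Kupavskii [2] showed that unions of $k$ half-spaces have VC dimension $\Theta(kn\log k)$. An exponential substitution transfers their lower bound to higher-order neurons, provided that the degree is unrestricted. These results leave open the order of the VC dimension as a function of $n$, $k$ and $d$, even for $d=1$.

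After the definitions in Section 2, we prove in Section 3 the upper bound stated in the abstract. It halves the leading factor of the bound in [10] and replaces the factor $k$ inside the logarithm by $1/\ln(k+1)$. Section 4 shows that the new bound has the right order for all $n\ge3$ and $d\le(kn)^{O(1)}$ (Corollary 11). It also has the right leading constant when $\Lambda\to\infty$ and $d=(kn)^{o(1)}$ (Theorem 12). In particular, if $n\to\infty$, $k=2^{o(n)}$ and $d=(kn)^{o(1)}$, the VC dimension is
$$(1+o(1))\,kn\log\frac{dn}{\ln(k+1)}.$$
For example, with $d=1$ and $k=\lfloor2^{\sqrt n}\rfloor$ it is $(\frac12+o(1))kn\log n$, whereas the upper bound of [10] has order $kn^{3/2}$. Section 5 describes the cases that remain open.

## 2 Basic Definitions

We write $\log$ for the binary logarithm, $[q]=\{1,\dots,q\}$, and $x^a=x_1^{a_1}\cdots x_n^{a_n}$. A *higher-order neuron* is a real polynomial $\sum_a w_ax^a$, and its *structure* is its set of monomials. It is *read-$k$* if every variable occurs in at most $k$ monomials. It has *individual degree $d$* if no exponent exceeds $d$.

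Let $\mathrm{sign}(y)$ be $1$ for $y\ge0$ and $-1$ otherwise. A class $\mathcal F$ *shatters* $s_1,\dots,s_m\in\mathbb R^n$ if the vectors $(\mathrm{sign}f(s_i))_i$ with $f\in\mathcal F$ exhaust $\{-1,1\}^m$. Such points are necessarily distinct, so we never need to check distinctness. The *VC dimension* is the largest such $m$. The *pseudo dimension* is defined in the same way with $\mathrm{sign}(f(s_i)-y_i)$, where the reals $y_i$ are chosen along with the points. Applying a strictly increasing activation function, such as the standard sigmoid, does not change the pseudo dimension.

Let $V=V(n,k,d)$ and $P=P(n,k,d)$ be the VC dimension and the pseudo dimension of the class of read-$k$ neurons on $n$ inputs with individual degree $d$. Clearly $V\le P$. If $k\ge(d+1)^n$, the class is a vector space and $V=P=(d+1)^n$. We therefore assume $1\le k<(d+1)^n$. Then $V\ge k$, because any $k$ distinct monomials span a $k$-dimensional space within the class. Throughout we put
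$$N=kn,\qquad p=\frac n{\ln(k+1)},\qquad \Lambda=\log\frac d{(k+1)^{1/n}-1}.$$
Since $1+1/p\le e^{1/p}=(k+1)^{1/n}\le d+1$, we have
$$0\le\Lambda\le\log(dp).\tag{1}$$
Further, $(\log k)/n\le(\log e)/p$ and $n\ge p\ln2$, so that
$$\frac{\log N}{n}=O\Big(\frac{\log p}{p}\Big)\qquad\text{as }p\to\infty.\tag{2}$$

## 3 Upper Bounds

The following bound holds for all values of the parameters.

**Theorem 1** *The class of higher-order read-$k$ neurons on $n$ inputs with individual degree $d$ satisfies*
$$V\le P\le\Big(\sqrt{kn\Lambda}+3\sqrt{k+1}\Big)^2.$$

The proof in [10] multiplies the number of structures by the largest number of dichotomies that one structure induces. We sum over the structures instead and estimate the sum by a generating function, a device known as Rankin's trick.

**Lemma 2** *For every $0<\rho\le1$ we have $\sqrt P\le\sqrt{N\log(1/\rho)}+3(1+d\rho)^{n/2}$.*

**Proof.** Let $m=P$, and fix $m$ pairs $(s_i,y_i)$ on which all sign vectors occur. A vector space of functions of dimension $r$ has pseudo dimension $r$. By Sauer's lemma (see [1] for both facts), the number of sign vectors it induces on these pairs is at most
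$$\sum_{i\le r}\binom mi\le z^{-r}(1+z)^m\qquad(0<z\le1).$$
Let $|a|$ be the number of nonzero entries of $a\in\{0,\dots,d\}^n$. The set $\mathcal A$ of nonzero exponent vectors of a read-$k$ neuron satisfies $\sum_{a\in\mathcal A}|a|\le N$. Summing over these sets, and allowing the constant monomial in each, we get
$$2^m\le(1+z)^m\sum_{\mathcal A}z^{-|\mathcal A|-1}
\le(1+z)^m\rho^{-N}\,\frac1z\prod_{a\ne0}\Big(1+\frac{\rho^{|a|}}z\Big)
\le e^{zm}\rho^{-N}e^{(1+d\rho)^n/z}.$$
The last step uses $1/z\le e^{1/z}$ and $\sum_a\rho^{|a|}=(1+d\rho)^n$.

Put $A=N\log(1/\rho)$ and $C=(\log e)^2(1+d\rho)^n$, and let $z=y/\log e$ with $0<y<1$. Taking logarithms gives $(1-y)m\le A+C/y$, that is,
$$m\le\frac{A+C}{1-y}+\frac Cy.$$
For $y=\sqrt C/(\sqrt{A+C}+\sqrt C)$ the right side is $(\sqrt{A+C}+\sqrt C)^2\le(\sqrt A+2\sqrt C)^2$. Finally, $2\log e<3$. □

**Proof of Theorem 1.** Apply Lemma 2 with $\rho=2^{-\Lambda}$, for which $(1+d\rho)^n=k+1$. □

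If $N\ge2$ and $k\le2^n$, we may also take $\rho=(\ln N)/(2dn)\le1$. Then $(1+d\rho)^n\le\sqrt N$, and hence $\sqrt P\le\sqrt{N\log(2dn/\ln N)}+3N^{1/4}$. Squaring this gives the last of the following statements. The first two are immediate from Theorem 1.

**Corollary 3** *We have $P=O(k+N\Lambda)$. If $n\Lambda\to\infty$, then $P\le(1+o(1))N\Lambda$. If $N\ge2$ and $k\le2^n$, then $P\le N\log(n/\log N)+O(N\log(2d))$.*

## 4 Lower Bounds

A neuron can store labels in the choice of the monomials that contain a variable, and in the exponents. We begin with the first possibility. The idea of letting each variable select a monomial comes from [10, Theorem 4].

**Theorem 4** *For $N\ge2$, the read-$k$ neurons with individual degree one shatter a subset of $\{0,1\}^n$ of cardinality at least $N(\log(n/\log N)-5)$.*

We need a way to address many monomials without reading any variable too often.

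**Lemma 5** *Let $q\ge2$ and $h=\lceil\log_qk\rceil+1$. There are multilinear monomials $A_{g,c}$, for $(g,c)\in[k]\times[q]$, in at most $2qh$ variables, each variable occurring in at most $k$ of them, with the following property. For every $g$ and every $\chi:[q]\to\mathbb R$, some input with values in $\{0,1\}\cup\chi([q])$ gives $A_{g,c}=\chi(c)$ and $A_{g',c}=0$ for all $c$ and all $g'\ne g$.*

**Proof.** Represent the elements $g\in[k]$ by distinct words in $[q]^{h-1}$, and append $c$ to obtain the word of $(g,c)$. For each position and each letter, split the words having that letter there into as few classes of size at most $k$ as possible. Each position gives at most $kq/k+q=2q$ classes. Introduce one variable per class, and let $A_{g,c}$ be the product of the variables of the $h$ classes containing the word of $(g,c)$.

Given $g$ and $\chi$, set a variable of one of the first $h-1$ positions to $1$ if its letter agrees with $g$, and to $0$ otherwise. Set the variables for letter $c$ in the last position to $\chi(c)$. □

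**Proof of Theorem 4.** We may assume $n/\log N\ge32$. Let $q=2^\ell$ be the largest power of two not exceeding $n/\log N$, and identify $[q]$ with $\{-1,1\}^\ell$. Besides the variables of Lemma 5, use variables $x_i$ for $i\in[n-2qh]$.

We define one point for each $(i,g,j)\in[n-2qh]\times[k]\times[\ell]$. At this point $x_i=0$, and the other $x$ variables are $1$. The address variables are set as in Lemma 5 for $g$ and the indicator function $\chi$ of $\{c:c_j=-1\}$.

Given labels $y(i,g,j)$, let $X_{g,c}$ be the product of those $x_i$ for which $(y(i,g,j))_{j\in[\ell]}=c$. Put
$$f=\sum_{g,c}A_{g,c}X_{g,c}-\frac{q-1}2.$$
Each $x_i$ occurs once for every $g$, so $f$ is read-$k$. At the point $(i,g,j)$, exactly $q/2$ address monomials are $1$ and the others vanish. The variable $x_i$ annihilates one of these $q/2$ terms if $y(i,g,j)=-1$, and none otherwise. Hence $f$ has the value $y(i,g,j)/2$.

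Since $\ell h\le\log k+2\ell\le2\log N$, the number of points is
$$k\ell(n-2qh)\ge N\ell-4kq\log N\ge N(\ell-4).$$
This is positive, which justifies $n>2qh$, and it is at least the claimed bound. □

Together with Corollary 3 this settles the case of bounded degree up to a linear term.

**Corollary 6** *For fixed $d$, $N\ge2$ and $k\le2^n$, both $V$ and $P$ equal $N\log(n/\log N)+O(N)$.*

We turn to the exponents. Let $S(t;D_1,\dots,D_n)$ be the largest size of a set $X\subseteq(\mathbb R\setminus\{0\})^n$ for which there are fixed signs $\sigma_1,\dots,\sigma_t$ with this property: every sign vector on $X$ is attained, with nonzero values, by a polynomial
$$\sum_{j=1}^t\sigma_jw_jx^{a(j)},\qquad w_j>0,\quad 0\le a_i(j)<D_i.$$
Exponent vectors may repeat. Since terms of tiny weight can be added, $S$ is nondecreasing in $t$ as well as in the $D_i$. We write $S_n(t,D)$ when all $D_i$ equal $D$. Note that $V(n,k,d)\ge S_n(k,d+1)$.

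The next lemma adapts Viro's method of gluing polynomials by a convex function [13].

**Lemma 7** *For positive integers $E_i$ and $B\le E_1\cdots E_n$,*
$$S(Bt;D_1E_1,\dots,D_nE_n)\ge B\cdot S(t;D_1,\dots,D_n).$$

**Proof.** Choose $B$ integer vectors $\alpha$ with $0\le\alpha_i<E_i$, and let $I_\alpha$ be the box of integer vectors $a$ with $\alpha_iD_i\le a_i<(\alpha_i+1)D_i$. Define
$$\psi(a)=\sum_i\sum_{h\ge1}\max\{0,a_i-hD_i+\tfrac12\},\qquad
\psi_\alpha(a)=\sum_i\sum_{h=1}^{\alpha_i}(a_i-hD_i+\tfrac12).$$
Then $\psi_\alpha(a)=\alpha\cdot a-c_\alpha$ for a constant $c_\alpha$. Comparing summands shows that $\psi=\psi_\alpha$ on $I_\alpha$, and that $\psi>\psi_\alpha$ at all other nonnegative integer vectors.

Let $X$ attain $S(t;D_1,\dots,D_n)$. Multiplying the polynomials that shatter $X$ by $\prod_ix_i^{\alpha_iD_i}$ gives polynomials with exponents in $I_\alpha$ that still shatter $X$. Pick one of them, $g_\alpha$, for each chosen $\alpha$. Obtain $F$ from $\sum_\alpha g_\alpha$ by multiplying every term with exponent $a$ by $\tau^{-\psi(a)}$. For $\xi\in X$,
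$$\tau^{-c_\alpha}F(\tau^{\alpha_1}\xi_1,\dots,\tau^{\alpha_n}\xi_n)\longrightarrow g_\alpha(\xi)\qquad(\tau\to\infty).$$
Only finitely many choices of $(g_\alpha)_\alpha$ are needed, so a single large $\tau$ gives the correct signs for all of them. The $B$ scaled copies of $X$ are thus shattered together, and the signs of the weights are unchanged. □

Taking $E_i=\lceil t^{1/n}\rceil$ we obtain
$$S_n(t,D)\ge\lfloor t/t_0\rfloor\,S_n(t_0,D_0)\qquad\text{whenever }2D_0t^{1/n}\le D.\tag{3}$$

The polynomials that we glue come from switching networks. Fix an alphabet $\Sigma$ and $\ell\ge1$. A *switch* is a pair $(\alpha,\beta)$ of words of total length $|\alpha|+|\beta|=\ell-1$, so there are $\ell|\Sigma|^{\ell-1}$ switches. A *setting* assigns to each switch a permutation $\pi_{\alpha,\beta}$ of $\Sigma$. Given a setting and $v\in\Sigma^\ell$, define $u=u(v)\in\Sigma^\ell$ letter by letter through
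$$\pi_{u_1\dots u_{j-1},\,v_1\dots v_{\ell-j}}(u_j)=v_{\ell-j+1}\qquad(j=1,\dots,\ell).\tag{4}$$
For two letters, the next lemma is the rectangle construction of Pach and Tardos [9] and of Kupavskii, Mustafa and Pach [7], in the form given by Kalmanovich and Kontorovich [4, Lemma 3.1].

**Lemma 8** *Let $(\alpha,\beta)$ be a switch and $i,c\in\Sigma$. There is a word $v$ with prefix $\beta c$ such that $u(v)$ has prefix $\alpha i$ if and only if $\pi_{\alpha,\beta}(i)=c$.*

**Proof.** Necessity is equation (4) for $j=|\alpha|+1$. Conversely, prescribe the two prefixes, so that this equation holds. The equations for $j-1,\dots,1$ then define the remaining letters of $v$ in turn. As the first $j$ equations hold, $u(v)$ has prefix $\alpha i$. □

To keep the degree small we encode words as points of a Cantor set. Suppose $\Sigma=\{0,\dots,r-1\}^b$ with $r\ge2$. Let $K>r$ be an integer and $\eta=(r-1)/(K-1)$. For a word $\omega$ of length at most $\ell$, put $\langle\omega\rangle=\sum_j\omega_jK^{\ell-j}\in\mathbb Z^b$. Its entries lie in $[0,K^\ell)$. For $w\in\Sigma^\ell$,
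$$\frac{\|\langle w\rangle-\langle\omega\rangle\|_\infty}{K^{\ell-|\omega|}}\ \begin{cases}<\eta&\text{if $w$ has prefix $\omega$,}\\>1-\eta&\text{otherwise.}\end{cases}\tag{5}$$
Indeed, the positions after the $j$-th contribute less than $\eta K^{\ell-j}$ in absolute value to each entry of the difference. Apply this with $j=|\omega|$ in the first case, and with the first position of disagreement in the second.

We can now match the order of Theorem 1.

**Theorem 9** *For $n\ge3$ we have $V=\Omega(k+N\min\{\Lambda,\log N\})$, with an absolute implied constant.*

The proof rests on the following building block. As in [12], an exponential substitution turns monomials into Gaussian functions.

**Lemma 10** *For $n\ge3$ and $\ell\ge1$ we have $S_n(2^{\ell+1},16^\ell)\ge\lfloor(n-1)/2\rfloor\,\ell\,2^{\ell-1}$.*

**Proof.** Take $\Sigma=\{0,1\}$ and $K=4$, so that $\eta=1/3$. We use a variable $z$ and $\lfloor(n-1)/2\rfloor$ pairs of variables $x_j,x_j'$. For each $j$ and each switch $(\alpha,\beta)$, define a point by
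$$z=e^{2\lambda\langle\beta\rangle},\qquad x_j=e^{2\lambda\mu\langle\alpha\rangle},\qquad x_j'=e^{-\lambda\mu},\qquad\text{where }\mu=16^{|\alpha|-|\beta|},$$
with all other variables equal to $1$. Here $\lambda$ satisfies $e^{2\lambda/9}>2^\ell$.

Let labels be given. For each $j$ and $\sigma\in\{-1,1\}$ choose the setting in which $\pi_{\alpha,\beta}$ is the identity exactly when the point $(j,\alpha,\beta)$ has label $\sigma$. Let $u^{j,\sigma}$ be the resulting map, and put
$$f=\sum_{\sigma=\pm1}\ \sum_{v\in\Sigma^\ell}\sigma\,e^{-\lambda\langle v\rangle^2}z^{\langle v\rangle}\prod_jx_j^{\langle u^{j,\sigma}(v)\rangle}(x_j')^{\langle u^{j,\sigma}(v)\rangle^2}.$$
All exponents are less than $16^\ell$. At the point $(j,\alpha,\beta)$, the term $(\sigma,v)$ equals $\sigma\exp(-\lambda16^{|\alpha|}\delta)$ times a positive factor common to all terms, where
$$\delta=\frac{(\langle u^{j,\sigma}(v)\rangle-\langle\alpha0\rangle)^2}{16^{|\beta|}}+\frac{(\langle v\rangle-\langle\beta0\rangle)^2}{16^{|\alpha|}}.$$
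By (5), $\delta<2/9$ if $u^{j,\sigma}(v)$ has prefix $\alpha0$ and $v$ has prefix $\beta0$, and $\delta>4/9$ otherwise. By Lemma 8, the first case occurs for some $v$ exactly when $\sigma$ is the label of the point. That term outweighs all $2^\ell$ terms of the opposite sign. □

**Proof of Theorem 9.** Let $R=(d+1)/k^{1/n}>1$ and $\theta=\min\{\log R,\log(2k)\}$. We first show that
$$V\ge N\theta/256.\tag{6}$$
Suppose $\theta\ge12$, and put $\ell=\lfloor(\theta-2)/4\rfloor\ge\theta/8$. Then $2\cdot16^\ell\le R$ and $2^{\ell+1}\le k$. By (3) and Lemma 10,
$$V\ge\frac k{2^{\ell+2}}\cdot\frac n4\cdot\ell\,2^{\ell-1}=\frac{N\ell}{32}\ge\frac{N\theta}{256}.$$
Suppose $\theta<12$, and put $j=\lfloor n\theta/12\rfloor$. Let $D_i=2$ for $i\le j$ and $D_i=1$ for $i>j$. Single monomials shatter the $j$ points that have $-1$ in one of the first $j$ coordinates and $1$ elsewhere, so $S(1;D_1,\dots,D_n)\ge j$. The integers $E_i=\lfloor(d+1)/D_i\rfloor$ have product at least $(d+1)^n/3^j\ge k$, because $3^j\le2^{n\theta}\le R^n$. Lemma 7 and $V\ge k$ give $V\ge k\max\{1,j\}\ge N\theta/24$. This proves (6).

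By (2) and Theorem 4, there is an absolute constant $p_0\ge3$ such that $V\ge\frac12N\log p$ whenever $p\ge p_0$.

If $p\ge p_0$, then $k^{1/n}\le e^{1/3}<\sqrt2$, so $R\ge\sqrt{d+1}$. Adding the bound just stated to (6) yields
$$V=\Omega\big(N\min\{\log(dp),\log(2kp)\}\big).$$
Here $\log(dp)\ge\Lambda$ by (1), and $2kp\ge\sqrt N$ because $\ln(k+1)\le\sqrt k$.

If $p<p_0$, then $\kappa=(k+1)^{1/n}>e^{1/p_0}$. The derivative of $x\mapsto\log(2^x-1)$ is therefore bounded by an absolute constant on $[\log\kappa,\log(d+1)]$. Hence $\Lambda=O(\log((d+1)/\kappa))=O(\log R)$. Also, $n<p_0\ln(k+1)$ gives $\log N=O(\log(2k))$. Thus $\min\{\Lambda,\log N\}=O(\theta)$, and (6) applies.

In both cases, $V\ge k$ supplies the remaining term. □

If $d\le N^C$ and $N\ge2$, then $\Lambda\le(C+2)\log N$ by (1). So the upper and lower bounds meet.

**Corollary 11** *Fix $C>0$. For all $n\ge3$, $1\le k<(d+1)^n$ and $d\le(kn)^C$, both $V$ and $P$ are*
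$$\Theta\Big(k+kn\log\frac d{(k+1)^{1/n}-1}\Big),$$
*with implied constants depending only on $C$.*

Our last result determines the leading constant.

**Theorem 12** *Along any sequence of parameters with $N\to\infty$, $\Lambda\to\infty$ and $\log d=o(\log N)$, both $V$ and $P$ equal $(1+o(1))N\Lambda$.*

We need three lemmas. The first extracts almost all the information in a permutation as independent bits.

**Lemma 13** *For all large $q$ there are integers $q'\le q$ and $L$, with $\gamma(q):=q'L=(1-o(1))q\log q$, and maps $\varphi_1,\dots,\varphi_{q'}:[q]\to\{-1,1\}^L$ with the following property. For all $y_1,\dots,y_{q'}\in\{-1,1\}^L$, some permutation $\pi$ of $[q]$ satisfies $\varphi_i(\pi(i))=y_i$ for all $i\le q'$.*

**Proof.** Let $q'=\lfloor q-q/\log q\rfloor$ and $L=\lfloor\log(q/\log^3q)\rfloor$. Choose all values $\varphi_i(c)$ independently and uniformly. It suffices that the sets $\varphi_i^{-1}(y_i)$ always have distinct representatives.

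If they do not, then by Hall's theorem [3] there are, for some $j\ge1$, a set $J\subseteq[q']$ of size $j$, vectors $y_i$ for $i\in J$, and a set $W\subseteq[q]$ of size $j$ that contains $\varphi_i^{-1}(y_i)$ for every $i\in J$. There are at most $q^{3j}$ such choices. Each has probability
$$(1-2^{-L})^{j(q-j)}\le e^{-j\log^2q}.$$
The sum $\sum_{j\ge1}(q^3e^{-\log^2q})^j$ is less than $1$ for large $q$. □

The second lemma shows that almost all the information in the exponents can be recovered.

**Lemma 14** *Suppose that $n\to\infty$, $R=D/t^{1/n}\to\infty$ and $\log R=o(\log t)$. Then $S_n(t,D)\ge(1-o(1))\,nt\log R$.*

**Proof.** Fix an integer $b\ge1$ and a large integer $r$. Let $\Sigma=\{0,\dots,r-1\}^b$ and $Q=r^b$. We use two encodings of words. The first is $\langle\cdot\rangle$ with base $K=3b(r-1)+1$, so that $\eta=1/(3b)$. For the second, written $\langle\cdot\rangle'$, number the letters $0,\dots,Q-1$ and use the one-dimensional encoding with a base $K'$. We choose $K'$ so large that $\eta'=(Q-1)/(K'-1)$ satisfies $4\eta'^2(2Q)^{2Q}\le1/9$. Put $D_0=\lfloor R/2\rfloor$ and $\ell=\lfloor\log_KD_0\rfloor$.

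*The polynomial.* We take $s$ independent settings, with maps $u^1,\dots,u^s$. With each $v\in\Sigma^\ell$ we associate the nonnegative integers
$$1,\ \langle v\rangle',\ \dots,\ (\langle v\rangle')^{2Q},\qquad\text{and for each $j\in[s]$ the entries of }\langle u^j(v)\rangle\text{ and }\|\langle u^j(v)\rangle\|_2^2.\tag{7}$$
Write them in base $D_0$, with a fixed number of digits for each, and let $a(v)$ be the vector of all digits. The first $2Q+1$ integers need $O(1)$ digits in total, since $2^\ell\le D_0$. Each $j$ needs $b+3$ digits, since $K^\ell\le D_0$ and eventually $b\le D_0$. So $n$ variables suffice for $s=n/(b+3)-O(1)$. Put
$$f=\sum_{v\in\Sigma^\ell}x^{a(v)}-1.$$
This polynomial has $t_0=Q^\ell+1$ terms with fixed signs, and its exponents are less than $D_0$.

*The points.* Apply Lemma 13 to the alphabet $\Sigma$. There is one point for each $j\in[s]$, each switch $(\alpha,\beta)$, each of the maps $\varphi_i$, and each $\nu\in[L]$. For such a choice let $T=\{c\in\Sigma:\varphi_i(c)_\nu=1\}$ and
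$$\delta(v)=\frac{\|\langle u^j(v)\rangle-\langle\alpha i\rangle\|_2^2}{K^{2|\beta|}}+\prod_{c\in T}\Big(\frac{2(\langle v\rangle'-\langle\beta c\rangle')}{(K')^{|\alpha|}}\Big)^2.$$
The quantity $1/3-\delta(v)$ is a linear form in the integers (7), and hence in their digits. So it equals $\zeta\cdot a(v)$ for a vector $\zeta$ that depends neither on $v$ nor on the settings. The point is $(e^{\lambda\zeta_1},\dots,e^{\lambda\zeta_n})$, where $e^{\lambda/9}>Q^\ell$. At this point
$$f=\sum_ve^{\lambda(1/3-\delta(v))}-1.$$

*The signs.* By (5), the first summand of $\delta(v)$ is less than $1/9$ if $u^j(v)$ has prefix $\alpha i$, and greater than $4/9$ otherwise. If $v$ has prefix $\beta c$ for some $c\in T$, then one factor of the product is less than $4\eta'^2$ and the others are at most $(2Q)^2$, so the product is at most $1/9$. If $v$ has no such prefix, the product is at least $1$.

Let $\pi_{\alpha,\beta}$ be the permutation in the $j$-th setting. By Lemma 8, $\min_v\delta(v)<2/9$ if $\pi_{\alpha,\beta}(i)\in T$, and $\min_v\delta(v)>4/9$ otherwise. Thus $f$ is nonzero at the point and has sign $\varphi_i(\pi_{\alpha,\beta}(i))_\nu$. By Lemma 13, all these signs can be prescribed independently. Hence
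$$S_n(t_0,D_0)\ge s\,\ell\,Q^{\ell-1}\gamma(Q).$$

*The count.* We have $t_0\le R^b+1=o(t)$ and $\ell\sim\log R/\log K$. So (3) gives
$$\liminf\frac{S_n(t,D)}{nt\log R}\ge\frac{\gamma(Q)}{(b+3)\,Q\log K}.$$
The right side tends to $b/(b+3)$ as $r\to\infty$, and $b$ was arbitrary. □

The third lemma shows that one neuron can use both ways of storing labels at once.

**Lemma 15** *Let $q$ be large enough for Lemma 13, let $h=\lceil\log_qk\rceil+1$, and let $s\ge1$ satisfy $q(s+2h)\le n$. Then $V(n,k,d)\ge S_s(kq,d)+ks\,\gamma(q)$.*

**Proof.** Let $X$ attain $S_s(kq,d)$. For each sign vector on $X$ fix a polynomial that attains it, and write it as
$$f(\xi)=\sum_{(g,c)\in[k]\times[q]}\sigma_{g,c}\,w_{g,c}\,\xi^{a(g,c)}.$$
The signs $\sigma_{g,c}$ are common to these finitely many polynomials. Use the address variables of Lemma 5 and variables $x_{j,i}$ for $j\in[s]$ and $i\in[q]$. For one of these polynomials $f$ and any permutations $\pi_{j,g}$ of $[q]$, define
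$$F=\sum_{g,c}\sigma_{g,c}\,w_{g,c}\,A_{g,c}\prod_{j=1}^s\Big(x_{j,\pi_{j,g}^{-1}(c)}\Big)^{a_j(g,c)+1}.$$
Each $x_{j,i}$ occurs once for every $g$, with an exponent in $[d]$. So $F$ belongs to the class.

For each $\xi\in X$, take the point at which all address variables are $1$ and $x_{j,i}=\xi_j$ for all $j$ and $i$. There $F=\xi_1\cdots\xi_sf(\xi)$, whatever the permutations are. The choice of $f$ therefore gives these points arbitrary labels.

For each $j\in[s]$, $g\in[k]$, $i\le q'$ and $\nu\in[L]$, take the point at which $x_{j,i}=\tau$ and all other $x$ variables are $1$. Its address variables are set as in Lemma 5 for $g$ and $\chi(c)=\sigma_{g,c}\varphi_i(c)_\nu$. Exactly one nonvanishing term contains $x_{j,i}$, namely the one with index $(g,\pi_{j,g}(i))$. There are finitely many $F$, so for one large $\tau$ this term dominates in all of them. The sign of $F$ is then $\varphi_i(\pi_{j,g}(i))_\nu$, whatever $f$ is. By Lemma 13, the choice of the permutations gives these $ks\,\gamma(q)$ points arbitrary labels. □

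**Proof of Theorem 12.** The upper bound is part of Corollary 3. For the lower bound we may pass to subsequences, so assume that $p$ is bounded or tends to infinity.

Suppose that $p$ is bounded. Then $n=O(\log(k+1))$, so $\log N\sim\log k$. Moreover, $(k+1)^{1/n}$ is bounded away from $1$, so $\Lambda=\log R+O(1)$ for $R=(d+1)/k^{1/n}$. Hence $R\to\infty$ and $\log R\le\log(d+1)=o(\log k)$. The inequality $\log k<n\log(d+1)$ now forces $n\to\infty$. Lemma 14 gives
$$V\ge S_n(k,d+1)\ge(1-o(1))N\Lambda.$$

Suppose that $p\to\infty$. Apply Lemma 15 with $q=\lfloor p/\log^2p\rfloor$ and $s=\lfloor n/q\rfloor-2h$. We have $h=O(\log N)$, and $q\log N=o(n)$ by (2). Therefore $s\sim n/q$ and $\log N=o(s)$, and
$$ks\,\gamma(q)=(1-o(1))N\log p.$$
If $d$ is bounded, this suffices by (1). Otherwise we may assume $d\to\infty$. Since $kq\sim N/(\ln(k+1)\log^2p)$ and $p\le2N$, we have $\log(kq)\sim\log N$. It follows that $(kq)^{1/s}\to1$ and $\log d=o(\log(kq))$. Lemma 14, applied with $s$ variables and $kq$ terms, gives
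$$S_s(kq,d)\ge(1-o(1))N\log d.$$
Adding the two contributions and using (1), we get $V\ge(1-o(1))N\log(dp)\ge(1-o(1))N\Lambda$. □

## 5 Conclusions

For at least three inputs and polynomially bounded individual degree, the VC dimension and the pseudo dimension of higher-order read-$k$ neurons are now determined up to a constant factor. One formula covers the whole range from read-once neurons to the full space of polynomials. For subpolynomial degree and $\Lambda\to\infty$, each of the $kn$ permitted occurrences of a variable contributes $(1+o(1))\Lambda$ to the dimension.

Two cases are not settled here. The first is $n=2$, where our bounds leave a factor $O(1+\Lambda)$. Some restriction on $n$ is necessary, because for $n=1$ the VC dimension is $O(k)$ regardless of the degree [6]. The second is the case where $d$ is so large that $\Lambda/\log(kn)$ is unbounded. The formula cannot hold for all $d$, since degree-independent upper bounds exist [11]. For $n\ge3$, Theorem 9 gives $\Omega(kn\log(kn))$ in this range, and we do not know whether this is the true order.
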